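\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dt}{\mathcal{D}_{\tau}}
\newcommand{\ua}{\underline{\alpha}}

\begin{document}

\begin{abstract}
Symbolic models replace a control system by a finite game on which
controllers can be computed. Borri, Pola and Di Benedetto constructed such
models for nonlinear systems with an incremental Lyapunov function and
bounded Lipschitz disturbances, and related them to the sampled system by
alternating approximate bisimulation. We give a shorter proof of their
theorem, for the same models and under the same precision inequality. The
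quantized spline that approximates a disturbance is obtained as a convex
combination of two sequences satisfying the disturbance constraints, so that
it satisfies them too. We make explicit two hypotheses which the original
proof uses and its statement omits: the state set is forward invariant, and
the quantized states and controls cover their sets within the stated
accuracies. The statement is false without them. For disturbance sets other
than boxes we also specify how fine the splines must be.
\end{abstract}

\title[Symbolic models for systems with disturbances]{Symbolic models for
nonlinear control systems with disturbances: a short proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A symbolic model of a control system has finitely many states and inputs, and
reproduces the sampled behavior of the system up to a prescribed error. Once
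such a model is available, controllers for logic specifications can be found
by solving a finite game \cite{Tab09}.

Approximate bisimulation \cite{GP07} and incremental stability \cite{Ang02}
have led to symbolic models for nonlinear systems \cite{PGT08}, switched
systems \cite{GPT10} and time--delay systems \cite{PPDT10}. For systems with
disturbances, Pola and Tabuada \cite{PT09} introduced alternating approximate
bisimulation, building on \cite{AHKV98}, and obtained models defined through
reachable sets. Borri, Pola and Di Benedetto \cite{BPD12} avoided reachable
sets by using finitely many splines as disturbance labels. A different
relation, with constant abstract disturbances, is studied in \cite{MSSM16}.

This paper gives a shorter proof of the main result of \cite{BPD12}, namely
its Theorem 4.2, including the spline approximation on which it rests. The
difficulty is that the splines must be admissible disturbances, whereas
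rounding the samples of a disturbance can violate both the range constraint
and the Lipschitz constraint. In \cite{BPD12} the signal is contracted and
rounded, and three separate chains of inequalities then bound the amplitude,
the slope and the error. We observe instead that the rescaled rounding errors
can be placed in a cube so small that \emph{every} sequence in it satisfies
both constraints. The rounded samples are then a convex combination of two
sequences satisfying the constraints, and only a one--line error bound is left
to prove. One Lyapunov estimate then gives both halves of the bisimulation.
As a consequence we recover the following:

\medskip
\textit{If the control system has a $\delta$--ISS Lyapunov function, its state
set is bounded and forward invariant, its state and input sets are convex
neighborhoods of the origin, the input sets are compact, and the disturbances
have a common Lipschitz constant, then for every sampling time and precision
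there is an explicit finite model that is alternating approximately bisimilar
to the sampled system.}
\medskip

Theorem 4.2 of \cite{BPD12} is not correct exactly as printed. Its proof uses
forward invariance of the state set, and a covering property of grids that is
asserted in \cite[Section 2.1]{BPD12} but can fail. We prove the theorem with
these two properties as hypotheses, and show that neither can be omitted. The
spline parameters, whose choice is left implicit in \cite{BPD12}, also need a
condition when the disturbance set is not a box; it can always be met
(Remark \ref{rem:pairs}).

The models, the splines, the idea of contracting before rounding and the
Lyapunov estimate are those of \cite{BPD12}. The use of a Lyapunov sublevel
set as the relation goes back to \cite[Theorem 4.1]{GPT10}. Piecewise--linear
nets of Lipschitz functions are classical \cite{KT59}; constructive versions
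appear in \cite{OS17} and, again by contracting and rounding, in \cite{Osi26}.
Finding a lattice point of a convex set inside an inscribed cube is a known
device in integer programming \cite{BW16,NSS19}. Our contribution is to use
this device to replace the estimates of \cite[Section 3]{BPD12}. No result of
these papers is used in the proofs.

Section \ref{sec2} fixes the definitions. Section \ref{sec3} treats the
disturbance space, and Section \ref{sec4} the main theorem. Section \ref{sec5}
contains the counterexamples, and Section \ref{sec6} concludes.

\section{Preliminary definitions}\label{sec2}

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm on $\R^p$ and $\|\cdot\|_\infty$
for the supremum norm of a function. Cubes and boxes are closed and have sides
parallel to the axes. For $K\subseteq\R^p$ and $\mu>0$ we set
$[K]_\mu=K\cap 2\mu\Z^p$. An \emph{$r$--net} of a set $K$ in a normed space is
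a \emph{subset} of $K$ that has a point within distance $r$ of each point of
$K$. The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms
of $[0,\infty)$. For comparison with \cite{BPD12}, $\hat\mu_K$ denotes the
shortest side of the smallest box containing a bounded set $K$.

\subsection{Control systems and incremental stability}
The control system $\Sigma$ is
\[
\dot x=f(x,u,d),\qquad x\in X\subseteq\R^n,\quad u\in U\subseteq\R^m,\quad
d\in D\subseteq\R^l .
\]
The sets $X$, $U$, $D$ are convex neighborhoods of the origin, and $U$, $D$
are compact. The map $f:\R^n\times U\times D\to\R^n$ is continuous, and
locally Lipschitz in $x$ uniformly in $(u,d)$. On a sampling interval
$[0,\tau]$ the control is a constant $u\in U$, and the disturbance belongs to
\[
\Dt=\{d:[0,\tau]\to D \;:\; \|d(t)-d(s)\|\le\kappa_d|t-s|
\text{ for all } s,t\},
\]
where $\kappa_d>0$ is fixed. The solution starting at $x$ is denoted by
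$\xi_{xud}$.

\begin{definition}[\cite{Ang02,BPD12}]\label{def:lyap}
A smooth $V:\R^n\times\R^n\to\R$ is a \emph{$\delta$--ISS Lyapunov function}
for $\Sigma$ if there are $\lambda>0$ and
$\ua,\overline\alpha,\sigma_u,\sigma_d\in\mathcal{K}_\infty$ such that
\begin{gather}
\ua(\|x_1-x_2\|)\le V(x_1,x_2)\le\overline\alpha(\|x_1-x_2\|),\label{eq:V1}\\
\begin{split}
\frac{\partial V}{\partial x_1}f(x_1,u_1,d_1)
&+\frac{\partial V}{\partial x_2}f(x_2,u_2,d_2)\\
&\le-\lambda V(x_1,x_2)+\sigma_u(\|u_1-u_2\|)+\sigma_d(\|d_1-d_2\|)
\end{split}\label{eq:V2}
\end{gather}
for all $x_1,x_2\in X$, $u_1,u_2\in U$ and $d_1,d_2\in D$.
\end{definition}

\subsection{Transition systems and approximate equivalence}
A \emph{transition system} $T=(Q,A\times B,\longrightarrow)$ has states $Q$,
control labels $A$, disturbance labels $B$, and a transition relation
$\longrightarrow\;\subseteq Q\times(A\times B)\times Q$. It is \emph{symbolic}
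when $Q$, $A$ and $B$ are finite. Here $Q$ is always a subset of $X$ and the
output of a state is the state itself, so we omit output maps.

\begin{definition}[\cite{PT09}]\label{def:bisim}
Let $T_k=(Q_k,A_k\times B_k,\longrightarrow_k)$ for $k=1,2$. A relation
$\mathcal{R}\subseteq Q_1\times Q_2$ is an \emph{alternating
$\varepsilon$--approximate bisimulation} if every $(q_1,q_2)\in\mathcal{R}$
satisfies:
\begin{itemize}
\item[(i)] $\|q_1-q_2\|\le\varepsilon$;
\item[(ii)] $\forall a_1\in A_1\ \exists a_2\in A_2\ \forall b_2\in B_2\
\exists b_1\in B_1$ such that $(*)$ holds;
\item[(iii)] $\forall a_2\in A_2\ \exists a_1\in A_1\ \forall b_1\in B_1\
\exists b_2\in B_2$ such that $(*)$ holds.
\end{itemize}
Here $(*)$ means that there are transitions
$q_k\xrightarrow{(a_k,b_k)}_k q_k'$, $k=1,2$, with
$(q_1',q_2')\in\mathcal{R}$. The systems are \emph{alternating
$\varepsilon$--approximately bisimilar} if some such relation projects onto
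both $Q_1$ and $Q_2$.
\end{definition}

\section{Spline approximation of the disturbances}\label{sec3}

Following \cite{BPD12}, a \emph{finite inner approximation} of $\Dt$ is a map
$\mathcal{A}$ that assigns to each $\theta>0$ a finite $\theta$--net
$\mathcal{A}(\theta)$ of $\Dt$. To construct one, let
$M=\max_{d\in D}\|d\|$ and, for an integer $N\ge0$ and a real $\mu>0$, put
\begin{gather*}
h=\frac{\tau}{N+1},\qquad a=\min\{\kappa_dh,\,2M\},\qquad
\rho=1-\frac{2\mu}{a},\\
\Theta(N,\mu)=(1-\rho)M+(1+\rho)\kappa_dh+\mu .
\end{gather*}
These are the functions $\rho$ and $\Theta$ of \cite[(3.2), (3.3)]{BPD12}.

\begin{definition}\label{def:spline}
The set $\mathcal{S}(N,\mu)$ consists of the functions on $[0,\tau]$ that are
affine on each interval $[ih,(i+1)h]$ and whose node values $z_i=z(ih)$
satisfy
\begin{equation}\label{eq:nodes}
z_i\in[D]_\mu\quad(0\le i\le N+1),\qquad
\|z_{i+1}-z_i\|\le\kappa_dh\quad(0\le i\le N).
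\end{equation}
The pair $(N,\mu)$ is \emph{admissible} if $\rho>0$ and there is a cube $C$ of
side $a$ with $0\in C\subseteq D$.
\end{definition}

For every $\theta>0$ there is an admissible pair with
$\Theta(N,\mu)\le\theta$. Indeed, for large $N$ the cube exists and
$2\kappa_dh<\theta$; with $N$ fixed, $\rho\to1$ and $\Theta\to2\kappa_dh$ as
$\mu\to0$. Choose any such pair $(N_\theta,\mu_\theta)$ and set
$\mathcal{A}_{\Dt}(\theta)=\mathcal{S}(N_\theta,\mu_\theta)$.

\begin{lemma}\label{lem:cube}
Let a convex set $K\subseteq\R^p$ contain a cube $C$ of side $a\ge2\mu$, and
let $\rho=1-2\mu/a$. For every $x\in K$ there is $c\in C$ with
$\rho x+(1-\rho)c\in[K]_\mu$.
\end{lemma}

\begin{proof}
The set $\rho x+(1-\rho)C$ lies in $K$ by convexity. It is a cube of side
$2\mu$, so it meets $2\mu\Z^p$.
\end{proof}

\begin{theorem}\label{th:spline}
If $(N,\mu)$ is admissible, then $\mathcal{S}(N,\mu)$ is a finite
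$\Theta(N,\mu)$--net of $\Dt$. Hence $\mathcal{A}_{\Dt}$ is a finite inner
approximation of $\Dt$.
\end{theorem}

\begin{proof}
The set $\mathcal{S}(N,\mu)$ is finite because $D$ is bounded. It lies in
$\Dt$ because $D$ is convex and all slopes have norm at most $\kappa_d$.

Given $d\in\Dt$, Lemma \ref{lem:cube} provides $c_0,\dots,c_{N+1}\in C$ with
\begin{equation}\label{eq:mix}
z_i:=\rho\,d(ih)+(1-\rho)\,c_i\in[D]_\mu .
\end{equation}
Both sequences $(d(ih))$ and $(c_i)$ have steps of norm at most $\kappa_dh$,
the second because $C$ has side $a\le\kappa_dh$. So does their convex
combination, and therefore the $z_i$ are the node values of some
$z\in\mathcal{S}(N,\mu)$. As $0\in C$, we also have $\|c_i\|\le\kappa_dh$.
Thus, whenever $|t-ih|\le h$,
\[
\|z_i-d(t)\|\le\rho\,\kappa_dh+(1-\rho)(\kappa_dh+M)
=\kappa_dh+(1-\rho)M\le\Theta(N,\mu).
\]
Since $z(t)$ is a convex combination of the two neighboring node values, the
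same bound holds for $\|z(t)-d(t)\|$.
\end{proof}

\begin{remark}\label{rem:pairs}
The sets $\mathcal{S}(N,\mu)$ are those of \cite[Definition 3.3]{BPD12}. The
pair is not specified there, but is taken to satisfy $\rho>0$ and
$\Theta\le\min\{\theta,\hat\mu_D\}$. If $D$ is a box, every such pair is
admissible, because $a\le\kappa_dh\le\Theta\le\hat\mu_D$. For other $D$ some
further condition is needed (Section \ref{sec5}): the proof in \cite{BPD12}
infers $z_i\in D$ from $\|z_i\|\le M$, which presupposes $D=[-M,M]^l$.

One may also grant, as in \cite[Section 2.1]{BPD12}, that $[D]_\mu$ is a
$\mu$--net of $D$. Then our proof works for every pair with $\rho>0$. A point
$z_i\in[D]_\mu$ within $\mu$ of $\rho\,d(ih)$ satisfies \eqref{eq:mix} with
$c_i\in C=[-a/2,a/2]^l$, and the rest of the proof does not use $C\subseteq D$.
\end{remark}

\section{Approximately bisimilar symbolic models}\label{sec4}

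The sampled system $T_\tau(\Sigma)=(X,U\times\Dt,\longrightarrow_\tau)$ has a
transition $x\xrightarrow{(u,d)}_\tau\xi_{xud}(\tau)$ whenever $\xi_{xud}$ is
defined on $[0,\tau]$ and stays in $X$. For parameters
$\PP=(\tau,\mu_x,\mu_u,\mu_d,N)$ with $\Theta(N,\mu_d)>0$, the model
$T_\PP(\Sigma)=(Q_\PP,A_\PP\times B_\PP,\longrightarrow_\PP)$ is given by:
\begin{itemize}
\item sets $Q_\PP\subseteq X$ and $A_\PP\subseteq U$;
\item $B_\PP=\mathcal{A}(\Theta(N,\mu_d))$, where $\mathcal{A}$ is
$\mathcal{A}_{\Dt}$ or any other finite inner approximation of $\Dt$;
\item $y\xrightarrow{(u,d)}_\PP v$ if and only if
$\|\xi_{yud}(\tau)-v\|\le\mu_x$.
\end{itemize}
The model of \cite{BPD12} is the case $Q_\PP=[X]_{\mu_x}$,
$A_\PP=[U]_{\mu_u}$. When $(N,\mu_d)$ is admissible, one can take
$B_\PP=\mathcal{S}(N,\mu_d)$.

\begin{theorem}\label{th:main}
Let $\varepsilon,\tau>0$ and suppose that:
\begin{itemize}
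\item[(A1)] $\Sigma$ has a $\delta$--ISS Lyapunov function $V$, as in
Definition \ref{def:lyap};
\item[(A2)] for some $\gamma\in\mathcal{K}_\infty$, we have
$V(x,x')-V(x,x'')\le\gamma(\|x'-x''\|)$ for all $x,x',x''\in X$;
\item[(A3)] for all $x\in X$, $u\in U$ and $d\in\Dt$, the solution $\xi_{xud}$
is defined on $[0,\tau]$ and stays in $X$;
\item[(A4)] $Q_\PP$ is a $\mu_x$--net of $X$ and $A_\PP$ is a $\mu_u$--net of
$U$.
\end{itemize}
If, for some $\theta_d>0$,
\begin{equation}\label{eq:prec}
\frac{\max\{\sigma_u(\mu_u),\sigma_d(\theta_d)\}}{\lambda}
+\frac{\gamma(\mu_x)}{1-e^{-\lambda\tau}}\le\ua(\varepsilon),
\qquad \Theta(N,\mu_d)\le\theta_d,
\end{equation}
then $T_\tau(\Sigma)$ and $T_\PP(\Sigma)$ are alternating
$\varepsilon$--approximately bisimilar.
\end{theorem}

\begin{remark}
Assumptions (A1), (A2) and the inequalities \eqref{eq:prec} are those of
\cite[Theorem 4.2]{BPD12}. Its proof uses (A3) when it takes transitions of
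$T_\tau(\Sigma)$ to exist. Its remaining inequalities,
\begin{equation}\label{eq:old}
\mu_x\le\hat\mu_X,\qquad\mu_u\le\hat\mu_U,\qquad\mu_d\le\hat\mu_D,
\end{equation}
serve only to obtain covering properties such as (A4), and we do not need
them. The grid $[K]_\mu$ is indeed a $\mu$--net of $K$ when, for example, $K$
is the whole space or a box containing the origin with vertices in $\mu\Z^p$.
\end{remark}

Before the proof, we check that the conditions on the model can be met.

\begin{proposition}\label{prop:exist}
Let $X$ be bounded and assume {\rm(A1)} and {\rm(A2)}. For all
$\varepsilon,\tau>0$ there are $\PP$, $\theta_d$ and $\nu>0$ such that
\eqref{eq:prec} and {\rm(A4)} hold with the finite sets $Q_\PP=[X]_\nu$,
$A_\PP=[U]_\nu$ and $B_\PP=\mathcal{S}(N,\mu_d)$.
\end{proposition}

\begin{proof}
Take $\mu_x,\mu_u,\theta_d$ small enough for the first inequality in
\eqref{eq:prec}, and an admissible pair $(N,\mu_d)$ satisfying the second. Each
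$K\in\{X,U\}$ contains a cube of some side $b>0$. By Lemma \ref{lem:cube},
$[K]_\nu$ is a $(2\nu/b)\operatorname{diam}(K)$--net of $K$ for $2\nu\le b$,
so (A4) holds for small $\nu$.
\end{proof}

This model is effective in the sense of \cite{BPD12}: one lists three finite
sets and integrates the differential equation once for each triple $(y,u,d)$.
For bounded $X$, (A2) follows from (A1), because the gradient of $V$ is bounded
on the convex set $X\times X$.

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $\sigma=\max\{\sigma_u(\mu_u),\sigma_d(\theta_d)\}$ and
\[
\mathcal{R}=\{(x,y)\in X\times Q_\PP\;:\;V(x,y)\le\ua(\varepsilon)\}.
\]
Condition (i) of Definition \ref{def:bisim} follows from \eqref{eq:V1}. Each
$y\in Q_\PP$ is related to itself. Each $x\in X$ is related to any
$y\in Q_\PP$ within $\mu_x$ of it, since
$V(x,y)\le V(x,x)+\gamma(\mu_x)=\gamma(\mu_x)\le\ua(\varepsilon)$. So
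$\mathcal{R}$ projects onto both state sets.

Fix $(x,y)\in\mathcal{R}$, and recall that $B_\PP$ is a $\theta_d$--net of
$\Dt$. For (ii), answer $u_1\in U$ by some $u_2\in A_\PP$ within $\mu_u$, and
answer $d_2\in B_\PP$ by $d_1=d_2$. For (iii), answer $u_2\in A_\PP$ by
$u_1=u_2$, and answer $d_1\in\Dt$ by some $d_2\in B_\PP$ within $\theta_d$. In
both cases one of the two inputs is copied, so
\[
\sigma_u(\|u_1-u_2\|)+\sigma_d(\|d_1-d_2\|_\infty)\le\sigma .
\]
By (A3) and \eqref{eq:V2}, the function
$W(t)=V(\xi_{xu_1d_1}(t),\xi_{yu_2d_2}(t))$ satisfies
$\dot W\le-\lambda W+\sigma$ on $[0,\tau]$. By (A3) and (A4), $x$ has the
successor $w=\xi_{xu_1d_1}(\tau)$, and $y$ has a successor $v\in Q_\PP$ within
$\mu_x$ of $\xi_{yu_2d_2}(\tau)$. For every such $v$, (A2), integration of the
inequality for $W$, and \eqref{eq:prec} give
\[
V(w,v)\le W(\tau)+\gamma(\mu_x)
\le e^{-\lambda\tau}\ua(\varepsilon)
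+(1-e^{-\lambda\tau})\frac{\sigma}{\lambda}+\gamma(\mu_x)
\le\ua(\varepsilon).
\]
Hence $(w,v)\in\mathcal{R}$, which proves (ii) and (iii).
\end{proof}

\section{Examples on the role of the hypotheses}\label{sec5}

This section is not needed for the proof. We first show that the conclusion of
Theorem \ref{th:main} can fail for the model of \cite{BPD12} if (A3) or either
half of (A4) is omitted, even when \eqref{eq:old} holds. Consider
\[
\dot x=-x+u+d,\qquad X=[-L,L],\quad U=[-19,19],\quad D=[-1,1],
\]
with $\kappa_d=1$ and $\tau=\ln10$. Then
\[
|\xi_{xud}(\tau)-0.1\,x-0.9\,u|\le0.9 .
\]
The function $V(x,y)=(x-y)^2$ satisfies (A1) and (A2) with $\lambda=1$,
$\ua(r)=\overline\alpha(r)=r^2$, $\sigma_u(r)=\sigma_d(r)=2r^2$ and
$\gamma(r)=4Lr$. Assumption (A3) holds for $L=20$. Take $\theta_d=1/2$, an
admissible pair with $\Theta(N,\mu_d)\le1/2$, and $Q_\PP=[X]_{\mu_x}$,
$A_\PP=[U]_{\mu_u}$. In each case below \eqref{eq:prec} and \eqref{eq:old}
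hold, and only the named hypothesis fails.
\begin{itemize}
\item \emph{Invariance.} Let $L=1$, $\mu_x=\mu_u=1/2$ and $\varepsilon=15$.
Under $u=19$ every solution leaves $X$. So $T_\tau(\Sigma)$ has no transition
with this control, and (ii) fails for every pair of states.
\item \emph{Covering of $X$.} Let $L=20$, $\mu_x=11$, $\mu_u=1/2$ and
$\varepsilon=32$. Then $Q_\PP=\{0\}$ and $19\in A_\PP$. Under $u=19$ we have
$\xi_{0ud}(\tau)\ge16.2>\mu_x$. So $T_\PP(\Sigma)$ has no transition with this
control, and (iii) fails for every pair of states.
\item \emph{Covering of $U$.} Let $L=20$, $\mu_x=1/4$, $\mu_u=10$ and
$\varepsilon=15$. Then $A_\PP=\{0\}$, so every successor in $T_\PP(\Sigma)$ is
at most $3.15$. Every successor of $x=20$ under $u=19$ is at least $18.2$. The
gap exceeds $\varepsilon$, so $x=20$ cannot be related to any state.
\end{itemize}

Finally, the cube condition cannot simply be deleted from Theorem
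\ref{th:spline}. For $0<\delta\le1/2$ let
\[
D=\{(p,q)\in\R^2\;:\;|p|\le1,\ |q-\sqrt2\,p|\le\delta\}.
\]
Here $1\le M\le2$ and $\hat\mu_D=2$, so one pair $(N,\mu)$ gives $\rho>0$ and
$\Theta<1$ for all these $\delta$. As $\sqrt2$ is irrational, $[D]_\mu=\{0\}$
for small $\delta$. Then $\mathcal{S}(N,\mu)$ contains only the zero function,
whose distance from the constant disturbance $(1,\sqrt2)$ exceeds $\Theta$.

\section{Conclusion}\label{sec6}

With invariance and covering stated as hypotheses, the bisimulation theorem of
\cite{BPD12} follows from the convex combination \eqref{eq:mix} and one
Lyapunov estimate. The lemma on cubes that yields the disturbance labels also
yields covering grids for bounded convex state and control sets.

\end{document}
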